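# Enumeration Is Essentially Optimal Under SETH For Constrained Stochastic Shortest Path Problems With Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained stochastic shortest path problem (C-SSP) with $n$ non-goal states and at most $q$ actions per state has at most $q^n$ stationary deterministic policies. Finding the best feasible one is NP-hard, and exact solvers use Lagrangian bounds, heuristic search or integer programming to avoid listing them all. NP-hardness does not say how much can be saved. With one constraint and deterministic transitions, for example, about $q^{n/2}$ steps suffice.

In this paper, we show that stochastic transitions rule out any exponential saving in the worst case, assuming the strong exponential time hypothesis (SETH). For every fixed $q\ge2$ and $\delta>0$, no algorithm can then decide whether a given feasible policy is optimal in time $q^{(1-\delta)n}$ times a polynomial, even on acyclic problems with one constraint. The bound holds in each of two classes. The first consists of two-dimensional grid worlds with at most two outcomes per action and probabilities of polynomial bit length. The second has polynomially bounded numbers and a constant horizon that depends on $q$ and $\delta$. There the bound extends to a sufficiently small inverse-polynomial optimality gap. Under the same hypothesis, the cost of the $k$-th best policy of an unconstrained problem cannot be found in time $k^{1-\delta}$ times a polynomial.

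*Keywords:* Constrained stochastic shortest path problem, deterministic policies, fine-grained complexity

## 1. Introduction

A stochastic shortest path problem (SSP) asks for a policy that reaches a goal at the least expected cost. Many missions also come with a budget. A rover, for instance, should reach its target quickly while keeping the probability of getting stuck below a given level. The constrained SSP (C-SSP) expresses such budgets as bounds on secondary expected costs [1, 2]. Linear programming solves it in polynomial time if the policy may randomize. Operators often want one fixed action per state instead, and this requirement makes the problem NP-hard [3].

Hong and Williams [4] gave an exact anytime algorithm for the deterministic case. It solves the Lagrangian dual and then lists policies in order of Lagrangian value until the incumbent is proved optimal. In their experiments good policies appear early, but the last part of the gap closes slowly. With $n$ states and $q$ actions per state, the list may contain $q^n$ policies. This raises the question of whether a better method could avoid enumeration. For knapsack and constrained shortest path, the closest relatives of C-SSP, meeting in the middle reduces the work to its square root [5].

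In this paper, our main contribution is a negative answer under the strong exponential time hypothesis (SETH) [6]. For every fixed $q\ge2$, the base $q$ of the worst-case running time cannot be lowered, even with one constraint and no loops. This is true in a planar grid world where every action has at most two outcomes, provided that probabilities may have polynomially many bits. It is also true with small numbers and a sufficiently large constant horizon.

The difficulty is that a tight reduction can afford only about one state per variable of a satisfiability problem. All clauses containing a variable must share its state, and an agent in that state does not remember which clause it is checking. We let the agent mix up the clauses, and choose the probabilities so that every mixed trajectory contributes a multiple of a fixed modulus. Paths that cross in the plane create a similar problem. We solve it by replacing the required connections with a totally positive matrix that has the same residues.

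Finally, we derive consequences for anytime planning and for $k$-best policy search. We also show that enumeration can be beaten with one outcome per action, and for each fixed horizon.

### 1.1. Related work

Dolgov and Durfee [7] compute optimal deterministic policies by mixed integer programming. The algorithm of [4] follows the dual approach of Handler and Zang [8] and ranks policies with Lawler's procedure [9]. Schmalz and Trevizan [10] develop its Lagrangian stage into a solver for stochastic policies.

Earlier hardness proofs start from Hamiltonian cycle [3] or from problems of knapsack type [11, 12], and they do not determine the base of the exponent. Fully polynomial approximation schemes are known for finite horizons and one constraint, either under local transitions [13] or when the deterministic policy may depend on the history [14]. Our lower bounds concern policies that depend on the state alone.

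In fine-grained complexity, exhaustive search is known to be essentially optimal under SETH for hitting set and set splitting [15]. Abboud et al. [16] give tight bounds for subset sum and bicriteria path in terms of the magnitude of the numbers. To our knowledge, no tight bound in the number of states was known for C-SSP.

We borrow several ideas. Packing many Boolean tests into one integer by the Chinese remainder theorem follows R. Williams [17] and Chen [18]. The passage from Boolean to $q$-ary variables is standard [19]. Datta et al. [20] remove crossings algebraically from determinants and permanents. What is new here is the use of a single memoryless state per variable, and the removal of crossings with nonnegative probabilities and only $o(n)$ additional states.

### 1.2. Organization

Section 2 gives the definitions and the known results that we use. Section 3 proves the lower bound, and Section 4 derives its consequences. Section 5 gives the complementary algorithms, and Section 6 concludes.

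## 2. Background

### 2.1. Constrained stochastic shortest path problem

A C-SSP is a tuple $\langle\mathcal S,\bar s,\mathcal G,\mathcal A,T,\vec C,\vec\Delta\rangle$. It consists of finitely many states, an initial state, absorbing cost-free goals, finitely many actions, transition probabilities, nonnegative cost functions $C_0,\dots,C_N$ and bounds $\Delta_1,\dots,\Delta_N$. As in [4], some policy reaches a goal with probability one, and every policy that does not has infinite primary cost.

Throughout, a *policy* assigns one action to each non-goal state. Let $f_i(\pi)$ be the expected total cost $C_i$ of $\pi$ from $\bar s$. The policy is *feasible* if $f_i(\pi)\le\Delta_i$ for $i=1,\dots,N$, and $f^*$ is the least value of $f_0$ over feasible policies. For $N=1$ we write $\Delta$ for $\Delta_1$.

We denote the number of non-goal states by $n$. The input is explicit and rational, and $O^*(\cdot)$ hides a factor polynomial in its length. Logarithms are binary, and $[q]=\{1,\dots,q\}$. With at most $q$ actions per state, evaluating every policy solves the problem in time $O^*(q^n)$.

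An *outcome* of an action is a successor of positive probability, goals included. The agent *terminates* when it moves to a goal. The *horizon* of an acyclic problem is the largest number of actions on a trajectory from any state to a goal.

**Definition 2.1.** (Grid world) A C-SSP is a *grid world* if its non-goal states are distinct points of $\mathbb Z^2$, called cells, and every outcome of every action is a goal or one of the four adjacent cells.

In particular, the transition graph on the non-goal states of a grid world is planar.

### 2.2. Lagrangian dual

For one constraint, the Lagrangian function and the dual optimum are

$$L(\lambda,\pi)=f_0(\pi)+\lambda\,(f_1(\pi)-\Delta),\qquad L^*=\max_{\lambda\ge0}\min_\pi L(\lambda,\pi).$$

The *duality gap* is $f^*-L^*\ge0$. An anytime algorithm that has solved the dual and holds a feasible policy still faces the following question.

**Definition 2.2.** (Incumbent problem) Given a C-SSP with one constraint and a feasible policy $\pi^{\rm inc}$, decide whether $f_0(\pi^{\rm inc})=f^*$.

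A lower bound for this problem also applies to computing an optimal policy.

### 2.3. Strong exponential time hypothesis

SETH states that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$ [6]. Its nondeterministic version, NSETH, makes the same assertion about verifying unsatisfiability nondeterministically [21]. We use satisfiability in the following form.

**Definition 2.3.** (Layered CSP) A *layered constraint satisfaction problem* $\Phi$ has $m$ variables with domain $[q]$, partitioned into layers $X_1,\dots,X_h$, and a set of forbidden *patterns*. A pattern $c$ has a color $\chi(c)\in[r]$. For each $j\in[h]$, it has one variable $v_j(c)\in X_j$ and a set $R_j(c)\subseteq[q]$. Distinct patterns of the same color share no variable.

An assignment $x$ *matches* $c$ if $x(v_j(c))\in R_j(c)$ for every $j$. It is a *solution* if it matches no pattern.

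Note that each color has at most $m$ patterns.

**Proposition 2.1.** *Fix $q\ge2$, $k\ge3$ and $\eta\in(0,1]$. A $k$-CNF formula on $\nu$ variables can be transformed, deterministically and in time $O^*(2^{\eta\nu})$, into at most $2^{\eta\nu}$ layered CSPs over $[q]$. The formula is satisfiable if and only if one of them has a solution. In each of them $h$ is even, $h$ and $r$ are bounded in terms of $q,k,\eta$, and*

$$\nu/\log q\le m\le(1+\eta)\nu/\log q+O(1).$$

The proof uses standard tools and is given in Appendix A.

### 2.4. Totally positive matrices

A square matrix is *totally positive* if all of its minors are positive. Let $E_{ii'}$ be the matrix with a one in position $(i,i')$ and zeros elsewhere. We need two classical facts. The second goes back to Whitney and Loewner.

**Proposition 2.2** (see [22, 23]). *The $b\times b$ matrix $V$ with $V_{ii'}=i^{i'}$ is totally positive. Every totally positive $b\times b$ matrix is a product, in a suitable order, of a positive diagonal matrix and $b(b-1)$ matrices $I+\theta E_{ii'}$ with $|i-i'|=1$ and $\theta>0$. For rational input, the factors are rational and Neville elimination computes them in polynomial time.*

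## 3. Lower Bound for C-SSP

In this section, we prove the main result. We begin with an overview and then present the two stages of the reduction.

### 3.1. Overview of the reduction

**Theorem 3.1.** *Assume SETH, and fix $q\ge2$ and $\delta\in(0,1)$. No algorithm solves the incumbent problem in time $O^*(q^{(1-\delta)n})$ on acyclic C-SSPs with one constraint and at most $q$ actions per state. This remains true under either one of the following restrictions.*

*(a) The C-SSP is a grid world, and every action has at most two outcomes.*

*(b) For a constant $\beta=\beta(q,\delta)$, the horizon is at most $\beta$, all but two actions have at most $\beta$ outcomes, and all numerators and denominators in the input are at most $n^\beta$.*

The first stage of the reduction turns a layered CSP into a divisibility condition on a probability. A *risk model* is an acyclic system of states and actions with a start state and a goal. Each action has a *risk*, which is a number between zero and its probability of terminating. It can be read as the probability that the run ends there in failure. The risk of a policy is its expected total risk from the start state.

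**Definition 3.1.** (Encoding) An *encoding* of $\Phi$ is a risk model together with integers $Q\ge2$, $K\ge1$ and a rational $\zeta>0$. Each variable of $\Phi$ is a state with action set $[q]$, and all other states have one action, so that policies are assignments. The risk of an assignment $x$ must have the form

$$P(x)=\zeta\,\big(F(x)-\xi(x)\big),\tag{1}$$

where $F(x)$ is an integer in $[0,2^K)$, $0\le\xi(x)\le\frac12$, and $Q$ divides $F(x)$ if and only if $x$ is a solution. The encoding is *exact* if $\xi$ is identically zero.

The second stage tests divisibility with one constraint and $K+2$ more states. Hence the first stage must keep both $K$ and its own number of extra states at $o(m)$.

In the rest of this section, $q$, $h$ and $r$ are constants, $h$ is even, and $m$ is sufficiently large.

### 3.2. Stage 1: Encoding with a constant horizon

Conceptually, the agent picks a pattern and walks through its variables. It fails if the action chosen at every one of them agrees with the pattern. At a variable shared by two patterns, however, it may arrive along one and leave along the other.

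For illustration, give the arcs of these two patterns the weights 7 and 5. Staying with a pattern for two steps has weight 49 or 25, whereas switching has weight 35. Modulo 35 the switching trajectories disappear. The following lemma applies this idea with one prime per color.

**Lemma 3.1.** *An exact encoding of $\Phi$ with $m+2$ non-goal states and horizon at most $h+2$ can be built in polynomial time. Every action outside the start state has at most $r+1$ outcomes. The numbers $Q$, $2^K$, $1/\zeta$ and all denominators in the model are integers of size $m^{O(1)}$.*

*Proof.* By Bertrand's postulate there are distinct primes $p_1,\dots,p_r$ in $(m,2^rm]$. Let $Q=\prod_\chi p_\chi$, $Q_\chi=Q/p_\chi$ and $D=rmQ$. Besides the variables, the model has a start state and a state $s_{\rm fail}$ that terminates with risk 1. All other risks are zero. Put $v_{h+1}(c)=s_{\rm fail}$ for every $c$.

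For each pattern $c$, the start state has an arc to $v_1(c)$ of probability $Q_{\chi(c)}/D$. Action $a$ at $v\in X_j$ has an arc to $v_{j+1}(c)$ of probability $Q_{\chi(c)}/D$ for each pattern with $v_j(c)=v$ and $a\in R_j(c)$. Probabilities of parallel arcs add. There are at most $rm$ patterns, so the arcs of an action have total probability at most one. With the remaining probability the agent terminates.

Under an assignment $x$, a route to $s_{\rm fail}$ is a sequence of patterns $(c_0,\dots,c_h)$ such that

$$v_j(c_{j-1})=v_j(c_j)\quad\text{and}\quad x(v_j(c_j))\in R_j(c_j)\qquad\text{for } j=1,\dots,h.$$

Thus $P(x)=\zeta F(x)$, where $\zeta=D^{-(h+1)}$ and

$$F(x)=\sum_{\text{routes}}\ \prod_{j=0}^hQ_{\chi(c_j)}.$$

Modulo $p_\chi$, a route contributes zero unless all its patterns have color $\chi$. Consecutive patterns of such a route share a variable and a color, so they are equal. The route is therefore $(c,\dots,c)$ for a pattern $c$ matched by $x$, and every matched pattern gives one such route.

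If $x$ matches $\mu_\chi$ patterns of color $\chi$, then

$$F(x)\equiv\mu_\chi\,Q_\chi^{h+1}\pmod{p_\chi}.$$

Since $\mu_\chi\le m<p_\chi$ and $p_\chi\nmid Q_\chi$, this residue is zero exactly when $\mu_\chi=0$. Hence $Q\mid F(x)$ exactly when $x$ is a solution. Finally $F(x)\le D^{h+1}$, and we take the least $K$ with $2^K>D^{h+1}$. □

### 3.3. Stage 1 in a grid world

The previous model has up to $r$ arcs per variable, and they cross each other freely. Even one extra state per arc would be too many. We therefore gather the variables into a polylogarithmic number of corridors and connect only the corridors.

The connections still need to cross, and two crossing paths in a grid share a cell. For example, the transfer matrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ cannot be realized between two parallel wires. However, $\left(\begin{smallmatrix}Q&1\\1&Q\end{smallmatrix}\right)$ has the same residues modulo $Q$ and is totally positive, so it can be realized up to scale. Doing this at each crossing would add $\log Q$ bits to $K$ every time, which is too expensive. Instead we treat a whole matrix at once.

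**Lemma 3.2.** (Switchboard) *Let $B$ be a $b\times b$ matrix with integer entries in $[0,Q)$, and let $S\ge1$. Consider $b$ horizontal rows of the grid, called wires, at vertical spacing $S+1$. In time polynomial in $b$, $S$ and $\log Q$, one can build on them an acyclic system of $O(b^3+b^2S)$ cells, each having one action with at most two outcomes, with the following property.*

*An agent that enters from the left on wire $i$ leaves to the right on wire $i'$ with probability $\kappa\tilde B_{ii'}$. Here $\kappa>0$ is rational, and $\tilde B$ is an integer matrix with*

$$\tilde B\equiv B\pmod Q,\qquad 0<\tilde B_{ii'}\le Q\,(2b)^{3b^2}.$$

*Proof.* Let $\Theta=(2b)^{2b^2}$ and $\tilde B=\Theta QV+B$, with $V$ as in Proposition 2.2. The congruence is clear, and the size bound follows from $V_{ii'}\le b^b$.

The matrix $\tilde B/(\Theta Q)$ differs from $V$ by less than $1/\Theta$ in each entry. By the Leibniz formula, corresponding minors differ by at most

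$$b!\cdot b\cdot(2b^b)^{b-1}/\Theta\le2^{b-1}b^{b^2+1}/\Theta<1.$$

The minors of $V$ are positive integers, so $\tilde B$ is totally positive.

We use two kinds of grid columns.

- In a *damping column*, the cell on wire $i$ moves right with a chosen probability $\theta_i\in(0,1]$ and terminates otherwise. Up to a positive scalar, this realizes any positive diagonal matrix.
- In a *rung column* for adjacent wires $i$ and $i'$, the cell on wire $i$ flips a fair coin. It either moves right or enters a vertical path of $S$ cells leading to the cell on wire $i'$. All other wire cells move right. The transfer matrix is $I+E_{ii'}$ with row $i$ halved.

We have $I+\theta E_{ii'}=J(I+E_{ii'})J^{-1}$, where $J$ is diagonal with $\theta$ in position $i$ and ones elsewhere. Thus a rung column between two damping columns realizes $I+\theta E_{ii'}$ up to a positive scalar. Transfer matrices of consecutive columns multiply. By Proposition 2.2, $O(b^2)$ columns realize $\kappa\tilde B$ for some rational $\kappa>0$, and each has at most $b+S$ cells. □

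We can now build the encoding. The wire on which the agent travels will identify a pattern only in part, and the primes will supply the rest of its identity.

**Lemma 3.3.** *An encoding of $\Phi$ with $m+o(m)$ non-goal states and $K=O(m/\log m)$ can be built in polynomial time, such that the model is a grid world, every action has at most two outcomes, and the start cell lies in the leftmost column.*

*Proof.* **Labels and signatures.** Let $W=\lceil\log^2m\rceil$ and $Z=\lceil m/W\rceil$. Give each pattern $c$ an *address* $u(c)\in[W]$ and a *tag* $t(c)\in[Z]$, so that patterns of the same color receive different pairs. Call $(\chi(c),t(c))$ the *label* of $c$. A label and an address determine at most one pattern.

For each of the $rZ$ labels $\ell$, choose a different prime $p_\ell\in(W,m]$. There are enough by Chebyshev's estimate, since $rZ=O(m/\log^2m)$. Let $Q=\prod_\ell p_\ell$, so that

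$$\log Q=O(m/\log m).\tag{2}$$

The *signature* of a variable $v$ is a vector $\sigma_v\in[W]^r$. Its entry $\sigma_v(\chi)$ is the address of the unique pattern of color $\chi$ containing $v$, or 1 if there is none. There are $b=W^r=(\log m)^{O(1)}$ possible signatures, and we use one wire for each. Let $Y_{j,\sigma}$ be the set of variables in $X_j$ with signature $\sigma$.

**Weights.** By the Chinese remainder theorem, define integers $\omega(v,a)$ and $B_{\sigma\sigma'}$ in $[0,Q)$ through their residues modulo $p_\ell$, for each label $\ell=(\chi,t)$.

- For $v\in X_j$, the residue of $\omega(v,a)$ is 1 if $v$ lies in a pattern $c$ with label $\ell$ and $a\in R_j(c)$. Otherwise it is 0.
- The residue of $B_{\sigma\sigma'}$ is 1 if $\sigma(\chi)=\sigma'(\chi)$. Otherwise it is 0.

Let $B^0$ be the $b\times b$ all-ones matrix, and put

$$\Gamma=\big(bQ(2b)^{3b^2}\big)^h(mQ)^{h+1},\qquad M=Q\Gamma.$$

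By Eq. (2), $\log M=O(m/\log m)$.

**Layout.** Let $S=\lceil\sqrt m\rceil$. From left to right, the grid has $h$ sections. Section $j$ consists of a switchboard followed by one corridor on each wire. The first switchboard is built for $B^0$, and the others for $B$. The start cell is the left end of the first wire. After the last section, each wire has a cell that terminates with risk 1. All other risks are zero.

The corridor on wire $\sigma$ in section $j$ is a one-way path of width $2S$ with $\lceil|Y_{j,\sigma}|/(2S)\rceil\le S$ detours. A detour goes up $S$ cells, right one cell and down $S$ cells. It occupies two columns, adds $2S$ cells and stays below the next wire. We place the variables of $Y_{j,\sigma}$ on distinct detour cells. Action $a$ at variable $v$ terminates with probability $\omega(v,a)/M$ and advances otherwise. The other corridor cells always advance.

The model is acyclic, and every action has at most two outcomes. Each corridor has $O(S)$ cells that are not variables. The total number of such cells, including the switchboards, is $O(b^3+b^2S)=o(m)$.

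**Risk.** Fix an assignment $x$ and write $\omega_v=\omega(v,x(v))$. For a sequence $\vec\sigma=(\sigma_1,\dots,\sigma_h)$ of wires, let

$$A(\vec\sigma)=\tilde B^0_{1\sigma_1}\prod_{j=1}^{h-1}\tilde B_{\sigma_j\sigma_{j+1}},\qquad Y(\vec\sigma)=\bigcup_{j=1}^hY_{j,\sigma_j}.$$

If $\bar\kappa$ is the product of the scalars of the $h$ switchboards, then

$$P(x)=\bar\kappa\sum_{\vec\sigma}A(\vec\sigma)\prod_{v\in Y(\vec\sigma)}\Big(1-\frac{\omega_v}M\Big).\tag{3}$$

Let $e_i$ be the $i$-th elementary symmetric polynomial, and define the integers

$$G_i=\sum_{\vec\sigma}A(\vec\sigma)\,e_i\big((\omega_v)_{v\in Y(\vec\sigma)}\big).$$

There are $b^h$ sequences, and each value of $e_i$ is at most $(mQ)^i$. Hence $0\le G_i\le\Gamma$ for $i\le h+1$.

Since $h$ is even, the Bonferroni inequalities give, for any numbers $y_v\in[0,1]$,

$$0\le\sum_{i=0}^h(-1)^ie_i(y)-\prod_v(1-y_v)\le e_{h+1}(y).$$

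Applying this to each term of Eq. (3) yields Eq. (1) with

$$\zeta=\bar\kappa M^{-h},\qquad F(x)=\sum_{i=0}^h(-1)^iM^{h-i}G_i,\qquad0\le\xi(x)\le\frac{G_{h+1}}M\le\frac12.$$

The integer $F(x)$ is at least $P(x)/\zeta\ge0$ and at most $(h+1)M^h\Gamma$. We may therefore take $K=O(m/\log m)$. Because $Q$ divides $M$ and $h$ is even, $F(x)\equiv G_h\pmod Q$.

**Divisibility.** Fix a label $\ell=(\chi,t)$ and work modulo $p_\ell$. The residue of $A(\vec\sigma)$ is 1 if $\sigma_1(\chi)=\dots=\sigma_h(\chi)$, and 0 otherwise. Consider a sequence for which these entries have a common value $u$.

Each $\omega_v$ has residue 0 or 1. If $v\in Y(\vec\sigma)$ and $\omega_v\equiv1$, then $v$ lies in a pattern with label $\ell$, whose address is $\sigma_v(\chi)=u$. There is at most one such pattern $c$, and it has exactly $h$ variables. Therefore the value of $e_h$ has residue 1 if $c$ exists, all its variables lie in $Y(\vec\sigma)$, and $x$ matches $c$. It has residue 0 otherwise.

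For a given pattern $c$ with label $\ell$, exactly one sequence covers all its variables, namely $\sigma_j=\sigma_{v_j(c)}$. This sequence has the common entry $u(c)$. Consequently $G_h$ is congruent to the number of patterns with label $\ell$ that $x$ matches. That number is at most $W<p_\ell$. Thus $Q\mid F(x)$ exactly when $x$ matches no pattern.

All numbers above have polynomial bit length and are computed in polynomial time. □

### 3.4. Stage 2: Testing divisibility with one constraint

We now add states that can raise $F(x)$ by a chosen multiple of $Q$. The constraint bounds the resulting sum from above, while the objective rewards making it large. The bound can then be met only when $F(x)$ is itself a multiple of $Q$.

The *padding* is a risk model with $K+1$ states. Its policies have exactly the risks $z2^{-K}$ for $z=0,\dots,2^K-1$. We use one of two forms.

- *Serial form.* The agent starts at $w_1$. For $i\le K$, state $w_i$ terminates or moves to $w_{i+1}$ with equal probability, under either of two actions with risks $0$ and $\frac12$. State $w_{K+1}$ terminates with risk 0.
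- *Parallel form.* A state $w_0$ of risk 0 moves to $w_i$ with probability $2^{-i}$ for $i\in[K]$, and terminates otherwise. State $w_i$ terminates under either of two actions with risks 0 and 1.

In both forms, the choice at $w_i$ contributes $0$ or $2^{-i}$. Given an encoding, put

$$U=\frac{\zeta}{1+\zeta Q2^K},\qquad\Delta=UQ(2^K-1).$$

Add an initial state $\bar s$ with two actions. The first has risk 0. It enters the encoding with probability $U/\zeta$ and the padding with probability $UQ2^K$, and these probabilities sum to one. The second terminates at once with risk $\Delta-U\in[0,1)$. Let $\pi^{\rm inc}$ be any policy that uses the second action.

Finally, let $C_1(s,a)$ be the risk of the action, and let $C_0(s,a)$ be its probability of terminating minus its risk. Both are nonnegative. Every trajectory terminates exactly once, so every policy satisfies

$$f_0(\pi)+f_1(\pi)=1.\tag{4}$$

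**Lemma 3.4.** *In this C-SSP the following hold.*

*(i) If $\Phi$ has a solution, some policy satisfies $\Delta-U/2\le f_1\le\Delta$.*

*(ii) If $\Phi$ has no solution, no policy satisfies $\Delta-U<f_1\le\Delta$.*

*(iii) The policy $\pi^{\rm inc}$ is feasible, and it is optimal if and only if $\Phi$ has no solution.*

*(iv) The multiplier $\lambda=1$ is dual optimal, and $L^*=1-\Delta$.*

*Proof.* A policy that uses the first action at $\bar s$ is a pair $(x,z)$, and

$$f_1=U\big(F(x)+Qz-\xi(x)\big).\tag{5}$$

If $x$ is a solution, then $z=2^K-1-F(x)/Q$ is an available integer. It gives $f_1=\Delta-U\xi(x)$, which proves (i).

Conversely, suppose that $\Delta-U<f_1\le\Delta$. The policy must use the first action. Since $F(x)+Qz$ is an integer and $0\le\xi(x)\le\frac12$, Eq. (5) forces $F(x)+Qz=Q(2^K-1)$. Thus $Q\mid F(x)$ and $x$ is a solution, which proves (ii).

Statement (iii) follows from (i), (ii), Eq. (4) and $f_1(\pi^{\rm inc})=\Delta-U$.

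For (iv), Eq. (4) gives

$$L(\lambda,\pi)=1-\Delta+(\lambda-1)(f_1(\pi)-\Delta).$$

This equals $1-\Delta$ for every policy when $\lambda=1$. The incumbent has $f_1<\Delta$, and a policy with $z=2^K-1$ has $f_1\ge\Delta$. Hence the minimum over policies is at most $1-\Delta$ for every $\lambda$. □

### 3.5. Proof of Theorem 3.1

Let $\eta=\delta/8$. By SETH, choose $k\ge3$ such that $k$-SAT cannot be decided in time $O(2^{(1-\delta/2)\nu})$. Given a $k$-CNF formula, apply Proposition 2.1 and convert each layered CSP as follows.

For (a), use Lemma 3.3 and the serial padding. Place $\bar s$ immediately to the left of the start cell, and let $w_1,\dots,w_{K+1}$ continue leftward on the same row. The result is an acyclic grid world with at most two outcomes per action.

For (b), use Lemma 3.1 and the parallel padding. The horizon is at most $h+3$. Only the actions of $w_0$ and of the start state of the encoding can have more than $r+1$ outcomes. All numerators and denominators are $m^{O(1)}$, including $1/U=D^{h+1}+Q2^K$. Thus (b) holds for a constant $\beta$ determined by $q$, $k$ and $\eta$, and hence by $q$ and $\delta$.

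In both cases $n=m+o(m)$, and no state has more than $q$ actions. By Lemma 3.4, the formula is unsatisfiable exactly when every incumbent is optimal. An $O^*(q^{(1-\delta)n})$ algorithm for either class would therefore decide $k$-SAT in time

$$2^{\eta\nu}\cdot2^{(1-\delta)(1+\eta)\nu+o(\nu)}\le2^{(1-3\delta/4)\nu+o(\nu)}.$$

This contradicts the choice of $k$. □

The construction also covers three common variants of the model.

- *Chance constraints.* The quantity $f_1$ is a probability of failure, so the constraint is a chance constraint.
- *Strictly positive primary costs.* Let $\rho(s)$ be the largest number of actions from $s$ to a goal, and add $\rho(s)-\sum_{s'}T(s,a,s')\rho(s')\ge1$ to $C_0(s,a)$. This raises the cost of every policy by the same amount $\rho(\bar s)$.
- *Discounting.* In (b), each non-goal state can be occupied at only one time step $t$. Dividing its costs by $\gamma^t$ gives an equivalent problem for any fixed rational discount factor $\gamma\in(0,1)$.

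## 4. Consequences for Anytime Planning

In this section, we apply the reduction to the tasks that an anytime planner performs. Throughout, $q\ge2$ and $\delta\in(0,1)$ are fixed, and instances have at most $q$ actions per state. Each proof shows that the task decides whether $\Phi$ has a solution, after which the time calculation of Section 3.5 applies unchanged.

### 4.1. Closing the duality gap

The numbers in class (b) are small, so the lower bound does not depend on exponentially small cost differences.

**Corollary 4.1.** *Assume SETH. For a sufficiently large constant $\beta=\beta(q,\delta)$, neither of the following can be done on class (b) in time $O^*(q^{(1-\delta)n})$, even when a dual optimal multiplier and a feasible policy are supplied:*

*(i) deciding whether the duality gap is zero;*

*(ii) finding a policy with $f_0\le f^*+n^{-\beta}$ and $f_1\le\Delta+n^{-\beta}$.*

*Proof.* The encoding is exact, so $\Delta$ and all values of $f_1$ are multiples of $U$. By Lemma 3.4, some policy has $f_1=\Delta$ exactly when $\Phi$ has a solution. The duality gap is $0$ in that case and $U$ otherwise, which proves (i).

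For (ii), take $\beta$ with $n^{-\beta}<U$. If $\Phi$ has a solution, then $f^*=1-\Delta$. By Eq. (4), the returned policy has $|f_1-\Delta|<U$, and hence $f_1=\Delta$. Evaluating this policy therefore decides $\Phi$. □

With a second constraint, even the first incumbent can be this expensive to find.

**Corollary 4.2.** *Assume SETH. On acyclic C-SSPs with two constraints, the existence of a feasible policy cannot be decided in time $O^*(q^{(1-\delta)n})$, under either restriction of Theorem 3.1.*

*Proof.* Add a copy of $C_0$ as a secondary cost with bound $1-\Delta+U/2$. A policy is now feasible exactly when $\Delta-U/2\le f_1\le\Delta$. Apply Lemma 3.4. □

### 4.2. Finding the $k$-th best policy

The ranking procedure of [4] reaches the $k$-th best policy after solving $O(kn)$ unconstrained SSPs. One might hope to skip most of the preceding policies. The next result shows that the linear dependence on $k$ is essentially necessary.

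**Corollary 4.3.** *Assume SETH. No algorithm, given an acyclic unconstrained SSP and an integer $k$, runs in time $O^*(k^{1-\delta})$ and returns the cost of the $k$-th best policy or reports that there are fewer than $k$ policies. This holds whether or not policies that agree on their reachable states are counted as one.*

*Proof.* Take the instance built for class (b) and drop its constraint. Under either convention it has at most $q^n$ policies. Binary search on $k$ uses $O(n)$ calls to decide whether the cost $1-\Delta$ occurs, which happens exactly when $\Phi$ has a solution. □

### 4.3. Certifying optimality

Admissible heuristics, dual bounds and branch-and-bound trees all serve to prove that an incumbent is optimal. Under the stronger hypothesis NSETH, such proofs can be expensive to check even if they are supplied for free.

**Corollary 4.4.** *Assume NSETH. On either class of Theorem 3.1, with $\beta$ sufficiently large, there is no verifier running in time $O^*(q^{(1-\delta)n})$ that accepts some certificate exactly when the incumbent is optimal.*

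*Proof.* Choose $k$ in Section 3.5 according to NSETH. The reduction is deterministic. Guessing and checking one certificate for each C-SSP would verify unsatisfiability in time $2^{(1-3\delta/4)\nu+o(\nu)}$. □

## 5. When Enumeration Can Be Beaten

We now show that two outcomes cannot be replaced by one in Theorem 3.1(a), and that the horizon in (b) must grow as $\delta$ decreases. Both algorithms are direct uses of the method of Horowitz and Sahni [5].

They share one subroutine. Given two lists of cost pairs, we want one pair from each with the least total primary cost, subject to a bound on the total secondary cost. We sort one list by secondary cost, store the prefix minima of its primary costs, and perform a binary search for each element of the other list. This takes near-linear time in the lengths of the lists.

**Theorem 5.1.** *A C-SSP with one constraint and at most $q$ actions per state can be solved*

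*(i) in time $O^*(q^{n/2})$ if every action has one outcome, with loops allowed;*

*(ii) in time $O^*(q^{(1-1/(2H))n})$ if it is acyclic with horizon $H$.*

*Proof.* (i) A policy of finite cost follows a simple path of at most $n$ actions. For each state $s$, list the walks of at most $\lceil n/2\rceil$ actions from $\bar s$ to $s$, and those from $s$ to a goal, and apply the subroutine. The best feasible walk found costs at most $f^*$. Deleting its cycles increases neither cost and leaves a path that defines a policy.

(ii) The largest number $\rho(s)$ of actions from $s$ to a goal decreases along every transition. Some set $Y$ of at least $n/H$ states has a common value of $\rho$, and a trajectory visits $Y$ at most once. Enumerate the actions outside $Y$. Once they are fixed, the following do not depend on the choices in $Y$:

- the probability $\mu(s)$ of visiting $s\in Y$;
- the expected cost $J_i(s,a)$ incurred from taking action $a$ at $s\in Y$ onward;
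- the expected cost $d_i$ incurred before reaching $Y$ or a goal.

Hence, for $i=0,1$,

$$f_i(\pi)=d_i+\sum_{s\in Y}\mu(s)J_i(s,\pi(s)).$$

Split $Y$ into halves, list the contributions of each half, and apply the subroutine. The total time is $O^*(q^{n-|Y|/2})$. □

## 6. Conclusion

Under SETH, we have determined the worst-case exponential complexity of C-SSP with deterministic policies. For every fixed number $q\ge2$ of actions, the optimal base is $q$, and enumeration attains it. With one constraint, allowing a second outcome per action raises the base from at most $\sqrt q$ to $q$, already in a planar grid world. Thus no exact method can improve exponentially on the worst case of the enumeration used by Hong and Williams, whatever bounds or heuristics it computes.

These are worst-case results, and they are consistent with the good early performance reported in [4]. The grid construction uses high-precision probabilities, and for one constraint our results say nothing about a constant optimality gap such as 0.1%.

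Two questions remain for future work. The first is whether the bound holds with two outcomes and small numbers together. The second is whether the saving $1/(2H)$ in Theorem 5.1 has the right order in $H$.

## Appendix A. Proof of Proposition 2.1

We use the sparsification lemma [24, 25] in the following form. For all $k$ and $\eta>0$ there is a constant $d$ such that a $k$-CNF formula on $\nu$ variables can be written, in time $O^*(2^{\eta\nu})$, as a disjunction of at most $2^{\eta\nu}$ $k$-CNF formulas on the same variables, in each of which every variable occurs in at most $d$ clauses.

Discard any of these formulas that contains an empty clause. We convert each remaining one into a layered CSP. Let $\eta'=\eta/4$.

**Changing the domain.** Choose a constant $p$ such that $g=\lfloor p\log q\rfloor$ satisfies $p/g\le(1+\eta')/\log q$. Split the Boolean variables into $\lceil\nu/g\rceil$ groups of at most $g$. Represent each group by $p$ variables over $[q]$, through a fixed surjection from $[q]^p$ onto the assignments of the group. This gives $m_0=p\lceil\nu/g\rceil\ge\nu/\log q$ variables.

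A clause involves at most $kp$ of them. Replace it by the list of their assignments that falsify it, and regard each as a partial pattern with singleton sets. Every variable lies in at most $d'=gdq^{kp}$ partial patterns, so there are at most $d'm_0$ in total.

**Forming the layers.** Each variable shares a pattern with fewer than $h_0=d'kp$ others. Greedy coloring splits the variables into at most $h_0$ classes, none containing two variables of one pattern.

Let $w=\lceil\eta'm_0/(h_0+1)\rceil$. Cut each class into layers of size $w$, filling its last layer with new variables. If the number of layers is odd, add one layer of new variables. The total number of variables satisfies

$$m_0\le m\le m_0+(h_0+1)w\le(1+\eta')^2\nu/\log q+O(1),$$

and $(1+\eta')^2\le1+\eta$. The number of layers is $h=m/w\le(h_0+1)(1+1/\eta')$.

**Completing and coloring the patterns.** In each layer $j$, distribute the patterns that have no variable there evenly among its $w$ variables, and give them $R_j=[q]$. This does not change which assignments match a pattern.

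Each variable now lies in at most $d'+\lceil d'm_0/w\rceil=O(1)$ patterns. Hence each pattern shares a variable with $O(1)$ others. Greedy coloring gives $r=O(1)$ colors such that patterns of one color are disjoint. The resulting layered CSP has a solution exactly when the formula is satisfiable. □
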